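# Uniqueness of Non-Negative Matrix Factorization With Sufficiently Scattered Factors: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—A theorem of Huang, Sidiropoulos, and Swami states that an exact non-negative matrix factorization (NMF), symmetric or asymmetric, is essentially unique for its inner dimension when both latent factors are sufficiently scattered. This means that their conic hulls contain a certain second-order cone and satisfy a regularity condition. A short, self-contained proof of the full theorem is given here. It rests on the observation that the second-order cone contains the unit sphere centered at the all-ones vector. One point of this sphere per latent component supplies all the inequalities that are needed. The proof uses no cone duality, Cauchy-Schwarz inequality, determinants, or orthogonality argument, and the symmetric case follows from the asymmetric one.**

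***Index Terms*—Non-negative matrix factorization (NMF), symmetric NMF, uniqueness, sufficiently scattered condition, second-order cone.**

## I. Introduction

### A. Background and Motivation

Non-negative matrix factorization (NMF) expresses an $I\times J$ matrix as $\mathbf S=\mathbf W\mathbf H$, where $\mathbf W\ge 0$ is $I\times K$ and $\mathbf H\ge 0$ is $K\times J$. Symmetric NMF adds the requirement $\mathbf H=\mathbf W^T$. Since the work of Lee and Seung [1], the columns of $\mathbf W$ have commonly been read as the parts from which the data are assembled. Such a reading is justified only if the data determine these parts, and in general they do not.

The geometric study of this question goes back to Thomas [2] and Chen [3]. Donoho and Stodden [4] and Laurberg *et al.* [5] obtained sufficient conditions for uniqueness in which one factor must contain a scaled permutation matrix, a property called *separability*. Huang, Sidiropoulos, and Swami [6, Theorem 4] replaced separability by a milder condition, imposed on both factors. It is now known as the *sufficiently scattered* condition, and it underlies many later identifiability results [7]–[12]. Recent criteria for non-negative tensors [13] do not subsume this theorem, since for matrices they give uniqueness only under two-sided separability.

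The proof in [6] translates the problem into one about nested cones and passes to their duals. It then shows that every simplicial cone lying between two particular second-order cones is a rotated orthant. We review this argument in Section III, together with a related one based on determinants.

The contribution of this paper is a simpler proof of the same theorem. Two factorizations of $\mathbf S$ differ by a change of basis, and we scale the new basis vectors $\mathbf a_1,\ldots,\mathbf a_K$ to unit length. Completing a square shows that $\mathbf 1-\mathbf a_k$ lies in the second-order cone (Lemma 1). This vector is therefore a non-negative combination of the columns of $\mathbf H$, and also of the rows of $\mathbf W$. The first fact says that the $k$-th coordinate of $\mathbf 1$ in the new basis is at least one. The second says that $\mathbf 1^T\mathbf a_k\ge1$. The $K$ products of these numbers add up to $K$, so all of the numbers equal one, and the regularity condition finishes the proof (Theorem 2).

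The change of basis and the final sum already appear in [6]. What is new, to our knowledge, is the use of the vectors $\mathbf 1-\mathbf a_k$, which replaces the convex analysis between those two steps. Earlier work is cited for context and credit only, and no result from it is used in our proofs.

### B. Notation

Matrices and column vectors are real, and are written in bold uppercase and bold lowercase, respectively. The vectors $\mathbf e_1,\ldots,\mathbf e_K$ form the standard basis of $\mathbb R^K$, their sum is $\mathbf 1$, and $\|\cdot\|_2$ is the Euclidean norm. Inequalities between vectors or matrices hold entry by entry. Throughout, $K\ge1$ and all factorizations are exact.

## II. Geometric Preliminaries

*Definition 1 (Conic Hull):* For a matrix $\mathbf B$, let $\mathrm{cone}(\mathbf B)=\{\mathbf B\mathbf p\mid\mathbf p\ge0\}$.

*Definition 2 (Second-Order Cone [4], [6]):* Let

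$$\mathcal C=\{\mathbf x\in\mathbb R^K\mid\mathbf 1^T\mathbf x\ge\sqrt{K-1}\,\|\mathbf x\|_2\}.$$

We need only one property of $\mathcal C$.

*Lemma 1:* If $\|\mathbf u\|_2=1$, then $\mathbf 1-\mathbf u\in\mathcal C$.

*Proof:* Put $\mathbf x=\mathbf 1-\mathbf u$. Expanding $\|\mathbf 1-\mathbf x\|_2^2=1$ gives

$$2\,\mathbf 1^T\mathbf x=(K-1)+\|\mathbf x\|_2^2\ \ge\ 2\sqrt{K-1}\,\|\mathbf x\|_2 .\qquad\blacksquare$$

The special points $\mathbf 1-\mathbf e_k$ are well known. They are where $\mathcal C$ touches the facets of the orthant, and they provide a necessary test for sufficient scattering [10], [11]. We will use the same points with the standard basis replaced by that of a competing factorization.

## III. Uniqueness of NMF: Known Results

In the next two definitions, $\mathbf P$ denotes a permutation matrix and $\mathbf D$ a diagonal matrix with positive diagonal entries.

*Definition 3 (Uniqueness of Asymmetric NMF):* We call $\mathbf S=\mathbf W\mathbf H$ unique if every NMF $\mathbf S=\tilde{\mathbf W}\tilde{\mathbf H}$ with the same inner dimension $K$ has the form $\tilde{\mathbf W}=\mathbf W\mathbf P\mathbf D$, $\tilde{\mathbf H}=(\mathbf P\mathbf D)^{-1}\mathbf H$.

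*Definition 4 (Uniqueness of Symmetric NMF):* We call $\mathbf S=\mathbf W\mathbf W^T$ unique if every $I\times K$ matrix $\tilde{\mathbf W}\ge0$ with $\mathbf S=\tilde{\mathbf W}\tilde{\mathbf W}^T$ has the form $\tilde{\mathbf W}=\mathbf W\mathbf P$.

*Definition 5 (Sufficiently Scattered):* A non-negative matrix $\mathbf M$ with $K$ columns is sufficiently scattered if it satisfies the following two conditions.

- **(S1)** $\mathcal C\subseteq\mathrm{cone}(\mathbf M^T)$.
- **(S2)** If $\mathbf M\mathbf x\ge0$ and $\mathbf 1^T\mathbf x=\|\mathbf x\|_2$, then $\mathbf x=\lambda\mathbf e_j$ for some $j$ and some $\lambda\ge0$.

In [6], condition (S2) is written as $\mathrm{bd}\,\mathcal C^*\cap\mathrm{cone}(\mathbf M^T)^*=\{\lambda\mathbf e_j\mid\lambda\ge0,\ j=1,\ldots,K\}$. The two sets on the left are $\{\mathbf x\mid\mathbf 1^T\mathbf x=\|\mathbf x\|_2\}$ and $\{\mathbf x\mid\mathbf M\mathbf x\ge0\}$. Both always contain the vectors $\lambda\mathbf e_j$, so the two formulations agree.

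### A. Huang's Analysis

*Theorem 1 (Huang et al. [6, Theorem 4]):* If $\mathbf W$ and $\mathbf H^T$ are sufficiently scattered, then the NMF $\mathbf S=\mathbf W\mathbf H$ is unique. If $\mathbf W$ is sufficiently scattered, then the symmetric NMF $\mathbf S=\mathbf W\mathbf W^T$ is unique.

The argument in [6] starts from a criterion of Laurberg *et al.* [5]. By this criterion and duality, a competing factorization yields an invertible matrix $\mathbf A$ with

$$\mathcal C\subseteq\mathrm{cone}(\mathbf A)\subseteq\mathcal C^*=\{\mathbf x\mid\mathbf 1^T\mathbf x\ge\|\mathbf x\|_2\}.$$

Dualizing again places the columns $\mathbf a_k$ of $\mathbf A$ and the columns $\mathbf b_k$ of $\mathbf A^{-T}$ in $\mathcal C^*$. The Cauchy-Schwarz inequality then gives

$$K=\sum_k(\mathbf 1^T\mathbf a_k)(\mathbf 1^T\mathbf b_k)\ge\sum_k\|\mathbf a_k\|_2\|\mathbf b_k\|_2\ge\sum_k\mathbf b_k^T\mathbf a_k=K.\tag{1}$$

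The equality case shows that the $\mathbf a_k$ are orthogonal and lie on the boundary of $\mathcal C^*$, and an examination of extreme rays completes the proof. The symmetric case is handled by a second criterion involving self-dual cones. See [9] and [10, Ch. 4] for later accounts of the theorem.

### B. Fu's Analysis

For minimum-volume factorization, Fu *et al.* [7], [8] combine the same duality with Hadamard's inequality. The key estimate in [8] is

$$|\det\mathbf A|\le\prod_k\|\mathbf a_k\|_2\le\prod_k\mathbf 1^T\mathbf a_k .$$

Applying it to both $\mathbf A$ and $\mathbf A^{-T}$, and then using the inequality of arithmetic and geometric means, gives another route to Theorem 1. This route also requires the description of $\mathcal C^*$.

A relaxed form of (S2) is used in [7] and [9]. It can be written as follows.

- **(S2′)** The only orthogonal matrices $\mathbf Q$ with $\mathbf M\mathbf Q\ge0$ are the permutation matrices.

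## IV. New Proof: Uniqueness of Symmetric and Asymmetric NMF

The following statement contains Theorem 1. It asks for (S2) on one factor only, a refinement that is already implicit in [6, Appendix C].

*Theorem 2 (Sufficient Condition):* Let $\mathbf W\ge0$ be $I\times K$ and let $\mathbf H\ge0$ be $K\times J$. Suppose that $\mathbf W$ and $\mathbf H^T$ satisfy (S1), and that $\mathbf W$ satisfies (S2). Then the NMF $\mathbf S=\mathbf W\mathbf H$ is unique. If $\mathbf H=\mathbf W^T$, the symmetric NMF is unique as well.

*Proof:*

*Asymmetric case.* By Lemma 1, $\mathcal C$ contains all the vectors $\mathbf 1\pm\mathbf e_k$, so it spans $\mathbb R^K$. By (S1), the matrices $\mathbf W$ and $\mathbf H$ have rank $K$, and hence so does $\mathbf S$.

Let $\mathbf S=\tilde{\mathbf W}\tilde{\mathbf H}$ be any NMF with inner dimension $K$. The columns of $\mathbf W$ and those of $\tilde{\mathbf W}$ are two bases of the range of $\mathbf S$. Thus, for some invertible $\mathbf A=[\mathbf a_1\ \cdots\ \mathbf a_K]$,

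$$\tilde{\mathbf W}=\mathbf W\mathbf A,\qquad\mathbf H=\mathbf A\tilde{\mathbf H}.$$

Rescale the columns of $\tilde{\mathbf W}$ by positive numbers, and the rows of $\tilde{\mathbf H}$ by their reciprocals, so that $\|\mathbf a_k\|_2=1$ for all $k$. It suffices to show that $\mathbf A$ is now a permutation matrix.

Write $\mathbf 1=\mathbf A\mathbf z$, and fix $k$. By Lemma 1 and (S1), there are $\mathbf p\ge0$ and $\mathbf q\ge0$ with

$$\mathbf 1-\mathbf a_k=\mathbf H\mathbf p=\mathbf W^T\mathbf q .$$

Multiplying the first representation by $\mathbf A^{-1}$, and the second by $\mathbf a_k^T$, we obtain

$$\mathbf z-\mathbf e_k=\tilde{\mathbf H}\mathbf p\ge0,\qquad\mathbf 1^T\mathbf a_k-1=\mathbf q^T\tilde{\mathbf W}\mathbf e_k\ge0 .$$

So $z_k\ge1$ and $\mathbf 1^T\mathbf a_k\ge1$ for every $k$. On the other hand,

$$\sum_{k=1}^K z_k\,(\mathbf 1^T\mathbf a_k)=\mathbf 1^T\mathbf A\mathbf z=\mathbf 1^T\mathbf 1=K,\tag{2}$$

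which forces

$$z_k=\mathbf 1^T\mathbf a_k=1,\qquad k=1,\ldots,K.\tag{3}$$

Now $\mathbf 1^T\mathbf a_k=1=\|\mathbf a_k\|_2$ and $\mathbf W\mathbf a_k\ge0$, so by (S2) each $\mathbf a_k$ is a standard basis vector. Being invertible, $\mathbf A$ is a permutation matrix.

*Symmetric case.* Suppose that $\mathbf W\mathbf W^T=\tilde{\mathbf W}\tilde{\mathbf W}^T$, where $\tilde{\mathbf W}\ge0$ is $I\times K$. The asymmetric case gives $\tilde{\mathbf W}=\mathbf W\mathbf P\mathbf D$ and $\tilde{\mathbf W}^T=(\mathbf P\mathbf D)^{-1}\mathbf W^T$. Hence $\mathbf W\mathbf P\mathbf D=\mathbf W\mathbf P\mathbf D^{-1}$. Since $\mathbf W$ has rank $K$ and $\mathbf D$ has a positive diagonal, $\mathbf D=\mathbf I$. ■

The inequality $z_k\ge1$ has a direct geometric meaning. The competing cone $\mathrm{cone}(\mathbf A)$ contains the unit sphere around $\mathbf 1$. We can therefore take a unit step from $\mathbf 1$, backwards along any edge direction $\mathbf a_k$, and remain inside the cone. This step lowers the $k$-th coordinate by exactly one, so that coordinate was at least one.

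Condition (S2) enters only after (3). The next example shows that it cannot simply be dropped.

*Example 1 [5], [6]:* Let $K=3$, and let the rows of $\mathbf W$ be the six permutations of $(1,\tfrac12,0)$. Then (S1) holds [6, Example 2]. The matrix $\mathbf A=\tfrac23\mathbf 1\mathbf 1^T-\mathbf I$ is orthogonal, and each entry of $\mathbf W\mathbf A$ equals one minus the corresponding entry of $\mathbf W$. So $\mathbf W\mathbf A\ge0$ is a second symmetric factor of $\mathbf W\mathbf W^T$. As predicted by (3), $\mathbf A\mathbf 1=\mathbf A^T\mathbf 1=\mathbf 1$. However, the columns of $\mathbf A$ are not standard basis vectors, and they violate (S2).

*Remark 1:* Identity (2) is the first equality in (1), with $z_k=\mathbf 1^T\mathbf b_k$. The simplification lies in how its terms are bounded. Even if the argument of [6] is stripped of its orthogonality and extreme-ray steps, it must still compute the dual of $\mathcal C$, bound the norms of both $\mathbf a_k$ and $\mathbf b_k$, and link them by the Cauchy-Schwarz inequality. Here both bounds are read off from the single vector $\mathbf 1-\mathbf a_k$. The only inequality used beyond sign considerations is $s^2+t^2\ge2st$, in Lemma 1.

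*Remark 2:* For $K\ge2$, the hyperplane $\mathbf 1^T\mathbf x=1$ cuts $\mathcal C$ and $\mathcal C^*$ in concentric balls whose radii are in the ratio $1:(K-1)$; see, e.g., [12]. Theorem 1 is therefore related to the equality case of Euler's inequality between the inradius and circumradius of a simplex [14], [15]. Bounding barycentric coordinates one at a time and adding the bounds is a classical device for simplices, and (2) can be viewed as an instance of it.

Orthogonality of $\mathbf A$ was not needed above. It can be recovered from (3), which extends the proof to the relaxed regularity condition.

*Corollary 1:* Theorem 2 remains true when (S2) is replaced by (S2′).

*Proof:* See the Appendix. ■

## V. Conclusion

We have given a short proof that an exact NMF with sufficiently scattered factors is unique, in both the asymmetric and the symmetric case. The second-order cone enters only through the fact that it contains the unit sphere centered at $\mathbf 1$. Evaluating the containment hypothesis at $K$ points of this sphere gives $K$ products that are each at least one and that sum to $K$. The regularity condition then identifies the competing basis with the standard one.

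## Appendix
## Proof of Corollary 1

The proof of Theorem 2 does not use (S2) before (3), so (3) still holds. Let $\mathbf b_k^T$ be the $k$-th row of $\mathbf A^{-1}$. Then

$$\mathbf b_k^T\mathbf a_k=1,\qquad\mathbf b_k^T\mathbf 1=z_k=1,\qquad\mathbf b_k^T\mathbf H=\mathbf e_k^T\tilde{\mathbf H}\ge0 .$$

By Lemma 1 and (S1), the vector $\mathbf 1-\mathbf b_k/\|\mathbf b_k\|_2$ belongs to $\mathrm{cone}(\mathbf H)$. Its inner product with $\mathbf b_k$, which equals $1-\|\mathbf b_k\|_2$, is therefore non-negative. Consequently,

$$\|\mathbf a_k-\mathbf b_k\|_2^2=1-2+\|\mathbf b_k\|_2^2\le0 .$$

Thus $\mathbf b_k=\mathbf a_k$ for all $k$, so $\mathbf A$ is orthogonal. Since $\mathbf W\mathbf A\ge0$, condition (S2′) makes $\mathbf A$ a permutation matrix. The symmetric case follows as in Theorem 2.
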